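# Worst-Case Transitivity of Linear Mode Connectivity Takes exp(Θ(√h)) Nearby Anchors in Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning fuses local models by averaging their weights. FedGuCci (Li et al.) trains each local model to be linearly connected to $N$ shared anchor models, in the expectation that the local models then become connected to each other. We determine how much anchors can guarantee in the worst case for two-layer ReLU networks of width $h$ under the absolute loss.

The anchors lie in a cube around a zero-loss network and are pairwise connected at a small loss level $\epsilon$. The local models lie in the doubled cube and are connected to every anchor at level $2\epsilon$. For $N\ge48h^3$, the best guarantee on the fused loss, over all choices of anchors, is
$$\Theta\big(\epsilon\,(1+\sqrt h/\log N)\big).$$
Transitivity up to a constant factor therefore takes $\exp(\Theta(\sqrt h))$ such anchors.

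We prove this in two settings. The first is any wide, nondegenerate network interpolating $n$ data points, in a cube where activations are fixed, with constants polynomial in $n$. The second is a one-neuron teacher with inputs uniform in a ball, with absolute constants. The restriction to nearby anchors is needed: in the second setting, $h+1$ anchors suffice if they may leave the cube.

## 1 Introduction

In federated learning (FL), clients train copies of a model separately and a server averages the results [1]. Since the loss is not convex, good local models can have a poor average. Linear mode connectivity (LMC) describes the favorable case for two models, in which the loss stays low on the segment between them [2].

A client cannot test its connectivity to other clients during local training, but it can test its connectivity to a shared *anchor*. Li et al. [3] therefore propose that LMC is transitive through anchors. They bound the barrier between two-layer ReLU networks whose coordinates are sampled independently in a cube around one anchor. Their algorithm, FedGuCci, uses the $N$ latest global models as anchors, and they report that several anchors work better than one.

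Trained models need not have independent coordinates. The natural strengthening of this theory would drop the sampling assumption and let additional anchors take its place. Each new anchor imposes a new test, so enough well-chosen anchors might certify that *all* models passing the tests can be fused.

We find the exact order of this trade-off. Our results concern the absolute loss, a small tolerance $\epsilon$, and the two settings of Assumption 3.2. The contributions are as follows.

- **A lower bound for every choice of nearby anchors.** Given $N$ pairwise connected anchors in the cube, two models connected to all of them have a midpoint with loss at least $\epsilon(c_n\sqrt h/\log(hN)-2)$. Here $c_n$ depends only on the sample size, and is absolute in the population setting. Polynomially many anchors thus leave a factor of order at least $\sqrt h/\log h$.
- **A matching construction.** For each $N\ge48h^3$, we construct anchors in the cube that guarantee fused loss $O_n(\epsilon(1+\sqrt h/\log N))$ for any number of local models in the doubled cube.
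- **An exponential gain from distant anchors.** In the population setting, $h+1$ anchors that are not confined to the cube guarantee fused loss $O(\epsilon)$.

Section 2 gives definitions and the closest earlier work. Section 3 states the lower and upper bounds, Section 4 describes the anchors, and Section 5 concludes. The proofs are in Appendix A.

## 2 Preliminaries and Related Works

### 2.1 Preliminary of Federated Learning

We study networks $f_w(x)=v^\top\sigma(Ux)$, where $\sigma$ is the ReLU, $w=(v,U)\in\mathbb R^h\times\mathbb R^{h\times l}$, and $u_j$ is the $j$-th row of $U$. The loss is
$$\mathcal L(w)=\mathbb E\,|f_w(x)-y|,$$
which is convex and 1-Lipschitz in the prediction. The server fuses local models $w_1,\dots,w_K$ into a convex combination $\sum_i\mu_iw_i$. All clients share the same loss, so the lower bound does not come from data heterogeneity.

For vectors, $|\cdot|$ is the Euclidean norm. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute entry. The letters $c,C$ denote positive absolute constants.

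### 2.2 Preliminary of Linear Mode Connectivity

Two models are **$t$-connected** if $\mathcal L\le t$ on the closed segment between them. Given a reference model $w^\circ$, let $\mathcal C_r=\{w:\|w-w^\circ\|_\infty\le r\}$.

**Definition 2.1 (Anchors and transitivity factor).** An *$\epsilon$-anchor set* is a nonempty finite set $A$ in which any two models, equal or not, are $\epsilon$-connected. A model is *anchored* if it is $2\epsilon$-connected to every member of $A$.

The *transitivity factor* of $A$ is the least $\lambda\ge2$ such that all convex combinations of anchored models in $\mathcal C_{2r}$ have loss at most $\lambda\epsilon$. Let $\Lambda_N(\epsilon)$ be the infimum of this factor over $\epsilon$-anchor sets $A\subset\mathcal C_r$ with at most $N$ members.

The factors of 2 give the local models room to move. The anchors may be chosen with full knowledge of the data.

### 2.3 Most Related Works

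**Transitivity through an anchor.** Theorems 3.5 and 3.8 of Li et al. [3] give upper bounds for random perturbations of one anchor. Our results do not contradict them. They show what is possible once the randomness is removed. We know of no earlier bound on the number of anchors needed.

**Star-shaped connectivity.** Lin, Li and Wu [4] prove that typical minima of wide teacher–student networks have a common linearly connected center. Sonthalia et al. [5] search for such centers in deep networks. These works ask whether an anchor exists. We ask what connectivity to many anchors implies.

**Comparison with convex geometry.** Figiel, Lindenstrauss and Milman [6] prove that a centrally symmetric $h$-dimensional polytope with $V$ vertices and $F$ facets satisfies $\log V\cdot\log F\ge ch$. Alternating Hanner polytopes have both logarithms of order $\sqrt h$; see Milo [7]. This is the origin of our exponent, and we use the same recursion.

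Their inequality does not apply directly to our problem. The constraints here are quadratic and vector-valued, the anchored set need not be convex, and the models must stay in a cube.

## 3 Towards the Limits of Transitivity

### 3.1 Limits for Linear Mode Connectivity

We test the following strengthening of the transitivity hypothesis of [3].

**Hypothesis 3.1 (Worst-case transitivity, informal).** A moderate number of well-chosen nearby anchors makes the transitivity factor independent of the width.

**Assumption 3.2.** One of the following two settings holds, and $0<\epsilon\le\epsilon_0$. In both, $m_j=\mathbb E\,\sigma(u_j^\circ\cdot x)$.

- **(F) Finite data.** The distribution is uniform on $n$ arbitrary data points, and $h\ge\max(4n,l)$. The model $w^\circ$ has zero loss and all $m_j>0$. No pre-activation on the data vanishes anywhere in $\mathcal C_{2r}$, where $r>0$. We put
$$\epsilon_0=r^2\big/\max\{1,\ \max_j\|u_j^\circ\|_\infty/m_j\}^2 .$$
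- **(P) Population loss.** As in [3], $x$ is uniform in a centered ball of $\mathbb R^l$. We normalize its radius so that $\mathbb E\,\sigma(x_1)=1$. Here $l\ge2$, $h\ge4$ and $y=h\,\sigma(x_1)$. The reference model has $v_j^\circ=1$ and $u_j^\circ=e_1$. We put $r=1/4$, $\epsilon_0=1/16$ and, by convention, $n=1$.

Activation patterns can change inside the cube in (P). In neither setting does $\epsilon_0$ depend on the anchors or on their number.

The lower bound rests on a lemma about bilinear maps.

**Lemma 3.3.** Let $B=(B_1,\dots,B_d):V\times V\to\mathbb R^d$ be symmetric and bilinear, and let $1\le n\le d$. Let $H$ be a Euclidean space of dimension $k\ge1$. Assume the following.

1. The vectors $b_1,\dots,b_N\in V$ satisfy $|B(b_i,b_j)|\le1$ for all $i,j$.
2. The linear maps $E_1,E_2:H\to V$ satisfy $B(E_t\xi,E_t\xi)=0$ and $\langle e,B(E_1\xi,E_2\xi')\rangle=\kappa\langle\xi,\xi'\rangle$, for a unit vector $e$ and some $\kappa>0$.
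3. $\mathcal R$ is a family of $m$ linear maps from $V$ to Euclidean spaces, each satisfying $|Rb_i|\le1$ and $\|RE_t\|_F\le1$ for all $i,t$.

Then there are $z_1,z_2\in V$ such that, for $t=1,2$, all $i\le N$, $j\le n$ and $R\in\mathcal R$,
$$|B_j(z_t,b_i)|\le1,\qquad |Rz_t|\le1,\qquad |B(z_t,z_t)|\le1,$$
while
$$|B(z_1,z_2)|\ge\frac{\min\{\kappa k,\sqrt{k/n}\}}{32\log(400(nN+m))}.$$

In our application, $B$ is the curvature of the network's residual and the $b_i$ are displacements between anchors. The lemma gives two directions that interact weakly with every anchor and strongly with each other.

**Theorem 3.4 (Lower bound).** Under Assumption 3.2, let $A\subset\mathcal C_r$ be any $\epsilon$-anchor set with $N$ members. There are anchored models $w_1,w_2\in\mathcal C_{2r}$ with
$$\mathcal L\Big(\frac{w_1+w_2}2\Big)\ge\epsilon\Big(\frac{c}{n^{5/2}}\cdot\frac{\sqrt h}{\log(hN)}-2\Big).$$

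Both endpoints have loss at most $2\epsilon$, so their loss barrier obeys the same bound with $-4$ in place of $-2$. Hypothesis 3.1 is therefore false for polynomially many anchors. Independence between clients does not repair it: two clients that each choose uniformly from $\{w_1,w_2\}$ produce this midpoint with probability $1/2$.

**Remark 3.5.** Very few anchors do worse. In (F), if $2nN<h$, two anchored models in $\mathcal C_{2r}$ have midpoint loss at least $\epsilon_0/4-\epsilon$. The factor is then unbounded as $\epsilon\to0$.

### 3.2 Limits for Group Connectivity

Two clients suffice for Theorem 3.4. With the right anchors, larger groups do no worse in order of magnitude.

**Theorem 3.6 (Upper bound).** Under Assumption 3.2, let $N\ge48h^3$. There is a set of at most $N$ anchors in $\mathcal C_r$, with loss at most $\epsilon$ on its whole convex hull, that has the following property. For every $K$, all anchored $w_1,\dots,w_K\in\mathcal C_{2r}$ and all convex weights $\mu_i$,
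$$\mathcal L\Big(\sum_i\mu_iw_i\Big)\le Cn^6\,\epsilon\Big(1+\frac{\sqrt h}{\log N}\Big).$$

**Corollary 3.7.** Under Assumption 3.2, for $N\ge48h^3$,
$$c\,n^{-5/2}\Big(1+\frac{\sqrt h}{\log N}\Big)\le\Lambda_N(\epsilon)\le C\,n^6\Big(1+\frac{\sqrt h}{\log N}\Big).$$
For fixed $n$ and fixed $\lambda\ge2Cn^6$, the least $N$ with $\Lambda_N(\epsilon)\le\lambda$ is $\exp(\Theta(\sqrt h))$ as $h\to\infty$.

The first claim combines the two theorems with $\Lambda_N\ge2$. For the second, Theorem 3.4 forces $\log(hN)\ge cn^{-5/2}\sqrt h/(\lambda+2)$, and $N=\max\{48h^3,\lceil e^{\sqrt h}\rceil\}$ suffices.

We have not optimized the powers of $n$, so in (F) the result is informative only for very wide networks. In (P) the constants are absolute, and in particular independent of the input dimension.

## 4 Constructions

### 4.1 Nearby Anchors: Testing Each Layer with the Other

An anchor that moves the output layer tests the hidden layer of a local model, and conversely. The two families of tests must overlap little, so that the anchors stay connected. They must also be rich enough to control every interaction between the layers.

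**Lemma 4.1.** Let $k\le\sqrt h$ be a power of two. There are sets $P,Q\subset\{0,\pm1\}^h$, with at most $2h^216^k$ elements in total, such that:

1. Any $p\in P$ and $s\in Q$ have at most one common nonzero coordinate, and $\|p\|_1\|s\|_1\le2h$.
2. For all $\xi,\zeta\in\mathbb R^h$,
$$|\langle\xi,\zeta\rangle|\le\frac{17\sqrt h}{k}\,\max_{s\in Q}|\langle\xi,s\rangle|\,\max_{p\in P}|\langle p,\zeta\rangle|.$$

The anchors of Theorem 3.6 change the output weights along $P$ and rescale the hidden neurons along $Q$. We then correct them so that their first-order effect on the output vanishes. In (F), at most $n^2$ further anchors recover the tests lost in this correction.

### 4.2 Distant Anchors: Using the Kink of the ReLU

The inequality of [6] fails without central symmetry, since a simplex has few vertices and few facets. Distant anchors can exploit a simplex of solutions that the ReLU creates.

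**Theorem 4.2.** Take the data and $w^\circ$ of (P), and let $0<\epsilon\le h/4000$. Let the anchors be $w^\circ$ and $a^1,\dots,a^h$, where $a^i$ has $v=\mathbf 1$, $u_i=he_1$, and $u_j=0$ for $j\ne i$. Their convex hull has zero loss. Every convex combination of anchored models, located anywhere in parameter space, has loss at most $C\epsilon$.

## 5 Conclusion

In the two settings studied, the best $N\ge48h^3$ nearby, pairwise connected anchors make LMC transitive up to a factor of order $1+\sqrt h/\log N$. Adding such anchors therefore helps only logarithmically, while in (P) moving them far apart helps exponentially.

These are worst-case statements, and they do not say that SGD finds the bad pair. They do show that a width-independent guarantee for polynomially many nearby, connected anchors must use more than the fact that the local models pass the connectivity tests.

## Appendix A. Proof

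### A.1 The quadratic residual

We define a quadratic map $\rho$, a norm $\|\cdot\|$ on its values, and a linear functional $\psi$. Displacements of $(v,U)$ are written $z=(p,S)$.

- In (F), $\rho(w)\in\mathbb R^n$ is the polynomial that equals the vector of residuals $f_w(x)-y$ on $\mathcal C_{2r}$. The norm is the mean absolute entry, and $\psi$ is the mean entry. Thus $\mathcal L=\|\rho\|$ on $\mathcal C_{2r}$.
- In (P), $\rho(w)=U^\top v-he_1\in\mathbb R^l$. The norm is Euclidean, and $\psi$ is the first coordinate.

In both cases $|\psi(y)|\le\|y\|\le|y|\le n\|y\|$. The quadratic part of $\rho$ is a bilinear map $T(p,S)$, which equals $S^\top p$ in (P). Put
$$q(z)=T(p,S),\qquad B(z,z')=\tfrac12\big(T(p,S')+T(p',S)\big).$$
Then $\rho(a+z)=\rho(a)+J_az+q(z)$, where $J_a$ is linear.

For $\xi\in\mathbb R^h$, let $E_1\xi=\sqrt\epsilon\,(\xi,0)$. Let $E_2\xi=\sqrt\epsilon\,(0,S)$, where $S$ has rows $\xi_ju_j^\circ/m_j$. Then $B$ vanishes on pairs from the image of the same $E_t$, and
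$$\psi\big(B((p,S),E_2\xi)\big)=\tfrac12\sqrt\epsilon\,\langle p,\xi\rangle.\tag{1}$$

In (P), let $\tau(w)$ be $U$ without its first column, and let $G(w)=\sum_jv_j(|u_j|-u_{j1})$.

**Lemma A.1.** The following hold in (P).

1. For every $w$, we have $|\rho|\le\mathcal L$, $\ \big|\sum_jv_j|u_j|-h\big|\le\mathcal L$, and $G\le2\mathcal L$. If $v\ge0$, then $\mathcal L\le|\rho|+G$.
2. If $w\in\mathcal C_{1/4}$ and $\mathcal L(w)\le\epsilon\le1/16$, then $\|\tau(w)\|_F\le3\sqrt\epsilon$.
3. If $w,w'\in\mathcal C_{1/2}$ and $\|\tau(w)\|_F,\|\tau(w')\|_F\le t$, then
$$\mathcal L(w')\le\mathcal L(w)+|\rho(w')-\rho(w)|+C\big(t^2\|w'-w\|_\infty+t\|\tau(w'-w)\|_F\big).$$

*Proof.* (1) By rotation invariance, $\mathbb E\,\sigma(u\cdot x)=|u|$ and $\mathbb E|u\cdot x|=2|u|$. The error $D(x)=f_w(x)-h\sigma(x_1)$ satisfies
$$D(x)-D(-x)=\rho\cdot x,\qquad \mathbb ED=\sum_jv_j|u_j|-h=\rho_1+G.$$
These identities give the first three bounds.

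Put $\phi_u(x)=\sigma(-\operatorname{sgn}(x_1)\,u\cdot x)$. Almost everywhere,
$$D(x)=\mathbf 1_{x_1>0}\,\rho\cdot x+\sum_jv_j\phi_{u_j}(x).\tag{2}$$
The first term has $L^1$ norm $|\rho|$, and $\mathbb E\phi_u=|u|-u_1$. This gives the last bound.

(2) Let $g_j=|u_j|-u_{j1}$. Since $v_j\ge3/4$, we have $\sum_jg_j\le8\epsilon/3\le1/6$. The $j$-th row of $\tau$ has squared norm $g_j(g_j+2u_{j1})\le3g_j$. Hence $\|\tau\|_F^2\le8\epsilon$.

(3) Write $u=(u_1,\tilde u)$ and $x=(x_1,\tilde x)$, and let $u_1,u_1'\ge1/2$. Put $Y=|\tilde u\cdot\tilde x|+|\tilde u'\cdot\tilde x|$. Both $\phi_u$ and $\phi_{u'}$ vanish when $|x_1|>2Y$, so
$$|\phi_u-\phi_{u'}|\le\big(2Y|u_1-u_1'|+|(\tilde u-\tilde u')\cdot\tilde x|\big)\mathbf 1_{|x_1|\le2Y}.$$
Both sides are positively homogeneous of degree one in $x$. We may therefore take expectations under $N(0,2\pi I)$, which is also rotation invariant with $\mathbb E\,\sigma(x_1)=1$. Under this law, $\Pr(|x_1|\le2Y\mid\tilde x)\le Y$. With $\beta=|\tilde u|+|\tilde u'|$, we get
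$$\mathbb E|\phi_u-\phi_{u'}|\le C\big(\beta^2|u_1-u_1'|+\beta|\tilde u-\tilde u'|\big).$$
Also $\mathbb E\phi_u=|\tilde u|^2/(|u|+u_1)\le|\tilde u|^2$. Subtract (2) for $w$ from (2) for $w'$, sum these bounds over the neurons, and apply Cauchy–Schwarz. ∎

**Lemma A.2.** Suppose $a$, $a+z$ and $a+z'$ are pairwise $t$-connected. In (F), suppose also that they lie in $\mathcal C_{2r}$. Then
$$\|q(z)\|\le8t,\qquad\|J_az\|\le10t,\qquad\|B(z,z')\|\le12t.$$

*Proof.* We have $\|\rho\|\le t$ on the three segments, and
$$q(w-w')=2\rho(w)+2\rho(w')-4\rho\big((w+w')/2\big).$$
So $q(z)$, $q(z')$ and $q(z-z')$ have norm at most $8t$. Now use $J_az=\rho(a+z)-\rho(a)-q(z)$ and $2B(z,z')=q(z)+q(z')-q(z-z')$. ∎

### A.2 Proof of Lemma 3.3

**A covariance that passes the tests.** Fix $t\in\{1,2\}$. For $i\le N$ and $j\le n$, define $s_{ij}\in H$ by $\langle s_{ij},\xi\rangle=B_j(E_t\xi,b_i)$. Choose a probability vector $(\mu_{ij})$ that maximizes $\det(I+kM)$, where $M=\sum\mu_{ij}s_{ij}s_{ij}^\top$. Put
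$$\Sigma=(I+kM)^{-1},\qquad\theta=\operatorname{tr}(\Sigma M).$$
Then $0\preceq\Sigma\preceq I$ and $\operatorname{tr}\Sigma=k(1-\theta)$. Differentiating the log-determinant towards each point mass gives
$$s_{ij}^\top\Sigma s_{ij}\le\theta\le1.\tag{3}$$
The $\mu$-average of the left side is $\theta$, so the first inequality is an equality wherever $\mu_{ij}>0$. We write $\Sigma_t,\theta_t$ when the dependence on $t$ matters.

**Case 1: $\theta_1,\theta_2\le1/4$.** Take one standard Gaussian vector $g\in H$, and put $Z_t=E_t\Sigma_t^{1/2}g$. Let
$$X=\langle e,B(Z_1,Z_2)\rangle=\kappa\,g^\top\Sigma_1^{1/2}\Sigma_2^{1/2}g.$$
We have $\operatorname{tr}\big((I-\Sigma_1^{1/2})(I-\Sigma_2^{1/2})\big)\ge0$ and $\operatorname{tr}\Sigma_t^{1/2}\ge\operatorname{tr}\Sigma_t\ge3k/4$. Hence $\mathbb EX\ge\kappa k/2$. Also $\operatorname{Var}X\le2\kappa^2k\le8(\mathbb EX)^2$.

**Case 2: some $\theta_t>1/4$.** By symmetry take $t=1$, and use the objects defined for that $t$. Choose $j$ with $\omega=\sum_i\mu_{ij}\ge1/n$, and put $\nu_i=\mu_{ij}/\omega$. With independent standard Gaussians $g_i$, let
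$$\zeta=\sum_i\sqrt{\nu_i}\,g_is_{ij},\qquad Z_1=E_1\big(\sqrt{k\omega}\,\Sigma\zeta\big),\qquad Z_2=\sum_i\sqrt{\nu_i}\,g_ib_i.$$
The covariance of $\sqrt{k\omega}\,\Sigma\zeta$ is at most $k\Sigma M\Sigma=\Sigma-\Sigma^2\preceq\Sigma$. Let
$$X=B_j(Z_1,Z_2)=\sqrt{k\omega}\,\zeta^\top\Sigma\zeta.$$
Equality in (3) gives $\mathbb EX=\sqrt{k\omega}\,\theta\ge\frac14\sqrt{k/n}$. Since $X$ is a positive semidefinite Gaussian quadratic form, $\operatorname{Var}X\le2(\mathbb EX)^2$. Moreover,
$$\mathbb E|B(Z_2,Z_2)|^2=\Big|\sum_i\nu_iB(b_i,b_i)\Big|^2+2\sum_{i,i'}\nu_i\nu_{i'}|B(b_i,b_{i'})|^2\le3.$$

**Choosing an outcome.** In both cases, $\mathbb EX\ge\frac14\min\{\kappa k,\sqrt{k/n}\}$ and $\mathbb EX^2\le9(\mathbb EX)^2$. Cauchy–Schwarz gives $\Pr(X\ge\mathbb EX/2)\ge1/36$.

Each of the $2(nN+m)$ quantities $B_{j'}(Z_t,b_i)$, with $j'\le n$, and $RZ_t$ is a centered Gaussian with second moment at most 1. For $Z_2$ in Case 2, this follows from the assumed bounds on the $b_i$. Otherwise it follows from (3), $\Sigma\preceq I$ and $\|RE_t\|_F\le1$. By Jensen's inequality, any such Gaussian $W$ satisfies $\mathbb Ee^{|W|^2/4}\le\sqrt2$.

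Put $\beta^2=4\log(400(nN+m))$. The probability that one of these quantities exceeds $\beta$ in norm is at most $2\sqrt2/400<0.008$. The value $B(Z_t,Z_t)$ is zero, except for $Z_2$ in Case 2. There its norm exceeds $\beta^2$ with probability at most $3/\beta^4<0.006$.

Since $0.014<1/36$, some outcome avoids all these events and has $X\ge\mathbb EX/2$. Take $z_t=Z_t/\beta$. ∎

### A.3 Proof of Theorem 3.4 and Remark 3.5

Fix $a\in A$, write $A=\{a+b_1,\dots,a+b_N\}$, and put $J=J_a$. Lemma A.2 gives $|B(b_i,b_j)|\le12n\epsilon$ and $|Jb_i|\le10n\epsilon$.

Let $H\subset\mathbb R^h$ be the subspace on which the first $n$ coordinates of both $JE_1$ and $JE_2$ vanish. Its dimension is at least $h-2n\ge h/2$. We apply Lemma 3.3 to $B/(12n\epsilon)$, with $E_1,E_2$ restricted to $H$. The functional $\sqrt n\,\psi$ has Euclidean norm one, so (1) gives $\kappa=1/(24\sqrt n)$.

**Side constraints in (F).** Let $\mathcal R$ consist of $J/(12n\epsilon)$ and the $h(l+1)$ parameter coordinates, each divided by $2r$. Condition 3 of the lemma holds because $JE_t=0$ on $H$, $\|b_i\|_\infty\le2r$, and $\epsilon\le\epsilon_0$.

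**Side constraints in (P).** Let $B'$ be $B$ without its first coordinate. Let $\mathcal R$ consist of
$$\frac{J}{12\epsilon},\qquad\frac{B'(\cdot,b_i)}{12\epsilon}\ \ (i\le N),\qquad\frac{\tau}{6\sqrt\epsilon},$$
and the $2h$ coordinates $p_j/(2r)$ and $S_{j1}/(2r)$. Lemma A.1(2) gives $\|\tau(a)\|_F\le3\sqrt\epsilon$ and $\|\tau(b_i)\|_F\le6\sqrt\epsilon$. For $\xi\in H$,
$$JE_1\xi=\sqrt\epsilon\,(0,\tau(a)^\top\xi),\qquad B'(E_1\xi,b_i)=\tfrac12\sqrt\epsilon\,\tau(b_i)^\top\xi.$$
Both maps have Frobenius norm at most $3\epsilon$. The maps $JE_2$, $B'(E_2\,\cdot,b_i)$ and $\tau E_t$ vanish on $H$. So condition 3 holds here too.

**The two models.** In both settings we obtain $z_1,z_2$ with
$$\|Jz_t\|,\ \|B(z_t,b_i)\|,\ \|q(z_t)\|\le24n\epsilon,\qquad\|B(z_1,z_2)\|\ge\frac{c\,\epsilon\sqrt{h/n}}{\log(hN)}.$$
Also $\|z_t\|_\infty\le6r$, and in (P) $\|\tau(z_t)\|_F\le6\sqrt\epsilon$. Put $w_t=a+\eta z_t$, where $\eta=\eta_0/n$ and $\eta_0\le1/60$ is a small absolute constant. Then $w_t\in\mathcal C_{2r}$.

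**They are anchored.** A point between $w_t$ and $a+b_i$ has the form $w'=w+\alpha\eta z_t$, where $\alpha\in[0,1]$ and $w=a+(1-\alpha)b_i$. The point $w$ lies between two anchors, so $\mathcal L(w)\le\epsilon$. Furthermore,
$$\rho(w')-\rho(w)=\alpha\eta Jz_t+2\alpha(1-\alpha)\eta B(z_t,b_i)+\alpha^2\eta^2q(z_t),\tag{4}$$
which has norm at most $60\eta_0\epsilon$.

In (F), this gives $\mathcal L(w')\le2\epsilon$. In (P), both $\tau(w)$ and $\tau(w')$ have Frobenius norm at most $4\sqrt\epsilon$. Lemma A.1(3) then gives $\mathcal L(w')\le\epsilon+C\eta_0\epsilon$, which is at most $2\epsilon$ for small $\eta_0$.

**Their midpoint has large loss.** We have
$$\rho\Big(\frac{w_1+w_2}2\Big)=\rho(a)+\frac\eta2J(z_1+z_2)+\frac{\eta^2}4\big(q(z_1)+q(z_2)\big)+\frac{\eta^2}2B(z_1,z_2).$$
The first three terms have total norm at most $2\epsilon$. The last has norm at least $c\,\epsilon\,n^{-5/2}\sqrt h/\log(hN)$. Since $\mathcal L\ge\|\rho\|$, Theorem 3.4 follows.

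**Remark 3.5.** One of the $b_i$ is zero. The equations $JE_t\xi=0$ and $B(E_t\xi,b_i)=0$, for all $t$ and $i$, therefore impose at most $2nN<h$ linear conditions. Take a solution with $\|\xi\|_\infty=\sqrt{\epsilon_0/\epsilon}$, and use $z_t=E_t\xi$ and $\eta=1$. Then $w_t\in\mathcal C_{2r}$ and (4) vanishes, so both models are anchored. By (1), the midpoint has $\psi(\rho)\ge\epsilon|\xi|^2/4-\epsilon\ge\epsilon_0/4-\epsilon$. ∎

### A.4 Proof of Lemma 4.1

Let $m$ be the least power of two with $k^2m\ge h$, so that $m\le2h/k^2$. We work in dimension $k^2m$, divided into $k^2$ cells of size $m$. Deleting the surplus coordinates afterwards preserves both claims, since $\xi$ and $\zeta$ can be padded with zeros.

**Step 1: choosing cells.** There are two families $\mathcal P,\mathcal Q$, each consisting of at most $4^{k-1}$ sets of $k$ cells, with the following properties. Each member of $\mathcal P$ meets each member of $\mathcal Q$ in exactly one cell. For nonnegative numbers $\alpha_i,\beta_i$ indexed by cells,
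$$\sum_i\alpha_i\beta_i\le\Big(\max_{F\in\mathcal Q}\sum_{i\in F}\alpha_i\Big)\Big(\max_{F\in\mathcal P}\sum_{i\in F}\beta_i\Big).\tag{5}$$

This is the Hanner recursion, and it is trivial for $k=1$. Given two disjoint copies of a system, let the new $\mathcal P$ consist of all unions of one $\mathcal P$-set from each copy. Let the new $\mathcal Q$ consist of the $\mathcal Q$-sets of either copy. The intersection property persists. So does (5), because the maximum over $\mathcal Q$ becomes the larger of the two old maxima and the maximum over $\mathcal P$ becomes their sum.

Repeat this operation with the roles exchanged. The two operations double $k$ and turn a bound $M$ on the family sizes into $4M^2$. This gives the bound $4^{k-1}$.

**Step 2: choosing one index per cell.** There is a set $\mathcal J\subset[m]^k$ of size at most $km^22^k$ such that, for all $y_1,\dots,y_k\in\mathbb R^m$,
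$$\max_{(j_1,\dots,j_k)\in\mathcal J}\sum_i|y_i(j_i)|\ge\frac1{\sqrt{12m}}\sum_i|y_i|.\tag{6}$$

Sample $km^22^k$ independent uniform points of $[m]^k$. They miss a given product set of density at least $2^{-k}/m$ with probability at most $e^{-km}$. There are at most $2^{km}$ product sets, so some sample $\mathcal J$ meets all product sets of that density.

Let $y_i^*(j)$ be the $j$-th largest absolute entry of $y_i$. Put
$$M_i=\max_{t=0,\dots,\log_2m}\frac{y_i^*(m2^{-t})}{t+1},$$
and let $t_i$ attain the maximum. At most $m2^{-t}$ entries have rank in $[m2^{-t},m2^{1-t})$, and each is at most $(t+1)M_i$ in absolute value. Hence
$$|y_i|^2\le mM_i^2\sum_{t\ge0}(t+1)^22^{-t}=12mM_i^2.$$

Relabel so that $M_1\ge\dots\ge M_k$. Let $i_0$ be the least index with $\sum_{i\le i_0}(t_i+1)\ge k$. Then $\sum_{i\le i_0}t_i\le k+\log_2m$. So some element of $\mathcal J$ selects, for each $i\le i_0$, one of the $m2^{-t_i}$ largest entries of $y_i$. Its sum is at least
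$$\sum_{i\le i_0}(t_i+1)M_i\ge\sum_{i\le k}M_i,$$
where we used the ordering of the $M_i$. This proves (6).

**Step 3: the test vectors.** Fix an order within each set of cells, and let $W$ be an $m\times m$ Hadamard matrix.

A vector of $P$ is specified by a member of $\mathcal P$, an element $(j_i)$ of $\mathcal J$, and $k$ signs. It equals $\pm e_{j_i}$ in the $i$-th chosen cell and vanishes in the other cells. Define $Q$ in the same way from $\mathcal Q$, with row $j_i$ of $W$ in place of $e_{j_i}$.

The total number of vectors is at most $2\cdot4^{k-1}\cdot km^22^k\cdot2^k\le2h^216^k$. Claim 1 holds because the two vectors share one cell, $\|p\|_1=k$, and $\|s\|_1=km$.

Write $\xi_i,\zeta_i$ for the restrictions of $\xi,\zeta$ to cell $i$. By (6) and $|W\xi_i|=\sqrt m\,|\xi_i|$,
$$\max_{s\in Q}|\langle\xi,s\rangle|\ge\frac1{\sqrt{12}}\max_{F\in\mathcal Q}\sum_{i\in F}|\xi_i|,\qquad\max_{p\in P}|\langle p,\zeta\rangle|\ge\frac1{\sqrt{12m}}\max_{F\in\mathcal P}\sum_{i\in F}|\zeta_i|.$$
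Now (5) gives claim 2 with the constant $12\sqrt m\le17\sqrt h/k$. ∎

### A.5 Proof of Theorem 3.6

Let $k$ be the largest power of two not exceeding $\min\{\sqrt h,\log_{16}(N/(3h^2))\}$. Since $N\ge48h^3$, we have $N/(3h^2)\ge\max\{16,N^{1/3}\}$. So $k$ exists, and
$$1\le\lambda:=17\sqrt h/k\le C(1+\sqrt h/\log N).$$
Take $P,Q$ from Lemma 4.1. We will use at most $2h^216^k+n^2+1\le N$ anchors. From now on $J=J_{w^\circ}$, and we recall that $\rho(w^\circ)=0$.

#### Setting (F)

**The basic tests.** Let $A_0=E_1P\cup E_2Q$. For $b,b'\in A_0$, we have $\|b\|_\infty\le r$ by the choice of $\epsilon_0$, and $\|B(b,b')\|\le\epsilon/2$ by Lemma 4.1(1). Put $[z]_0=\max_{b\in A_0}\|B(z,b)\|$. We claim that
$$\|B(z,z')\|\le4\lambda\,[z]_0[z']_0/\epsilon.\tag{7}$$

Let $z=(p,S)$ and $z'=(p',S')$. For a functional $\chi$ of dual norm one, define $\zeta$ by $\chi(T(\cdot,S'))=\langle\cdot,\zeta\rangle$. By (1), $|\langle p,s\rangle|\le2[z]_0/\sqrt\epsilon$ for $s\in Q$. By the definition of $E_1$, $|\langle\tilde p,\zeta\rangle|\le2[z']_0/\sqrt\epsilon$ for $\tilde p\in P$. Lemma 4.1(2) now bounds $\|T(p,S')\|$ by the right side of (7). The same bound holds for $T(p',S)$, which proves the claim.

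**Removing the first-order term.** Choose $\beta_1,\dots,\beta_d\in A_0$, with $d\le n$, whose images under $J$ form a basis of $\operatorname{span}JA_0$ of maximal volume. By Cramer's rule, each $b\in A_0$ has $Jb=\sum_i\gamma_iJ\beta_i$ with $|\gamma_i|\le1$.

Let $A_1$ be the set of the resulting vectors $(b-\sum_i\gamma_i\beta_i)/(n+1)$. It lies in $\ker J$ and in the convex hull of $\pm A_0$. Define $[z]_1=\max_{b\in A_1}\|B(z,b)\|$ and $Rz=(B(z,\beta_i))_{i\le d}$. The map $R$ has rank at most $n^2$, and
$$Rz=0\quad\Longrightarrow\quad[z]_0\le(n+1)[z]_1.\tag{8}$$

**Recovering the lost tests.** Consider the compact set
$$\mathcal Z=\{z:\ \|z\|_\infty\le r,\ \ \|Jz\|\le\epsilon,\ \ \|q(z)\|\le\epsilon,\ \ [z]_1\le\epsilon\}.$$
Call $z,z'$ *compatible* if $\|B(z,z')\|\le\epsilon$. Consider the pairwise compatible tuples $y_1,\dots,y_m\in\mathcal Z$, possibly empty, whose images $Ry_i$ are linearly independent. Choose one with $m$ maximal and, subject to that, with the volume spanned by the $Ry_i$ maximal. Then $m\le n^2$.

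Suppose $z\in\mathcal Z$ is compatible with every $y_i$. Maximality of $m$ gives $Rz=\sum_i\gamma_iRy_i$ for some coefficients $\gamma_i$. Maximality of the volume gives $|\gamma_i|\le1$, since $z$ could replace $y_i$.

**The anchors.** Take $w^\circ+b/2$ for $b\in\{0\}\cup A_1\cup\{y_1,\dots,y_m\}$. Every convex combination $\bar b$ of these vectors $b$ has $\|J\bar b\|\le\epsilon$ and $\|q(\bar b)\|\le\epsilon$. So the loss on the convex hull of the anchors is at most $3\epsilon/4$.

Let $w^\circ+z\in\mathcal C_{2r}$ be anchored. By Lemma A.2 with $t=2\epsilon$, the vector $\hat z=z/48$ lies in $\mathcal Z$ and is compatible with every $y_i$. Hence there is $y=\sum_i\gamma_iy_i$, with $|\gamma_i|\le1$, such that $R(\hat z-y)=0$. By (8),
$$[\hat z-y]_0\le(n+1)(1+n^2)\epsilon.$$
For two anchored models, we have
$$B(\hat z,\hat z')=B(\hat z-y,\hat z'-y')+B(y,\hat z')+B(\hat z,y')-B(y,y').$$
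The first term has norm at most $Cn^6\lambda\epsilon$ by (7). The others have total norm at most $(2n^2+n^4)\epsilon$ by compatibility. Thus $\|B(z,z')\|\le Cn^6\lambda\epsilon$. Finally,
$$\rho\Big(w^\circ+\sum_i\mu_iz_i\Big)=\sum_i\mu_iJz_i+\sum_{i,j}\mu_i\mu_jB(z_i,z_j),\tag{9}$$
and $\|Jz_i\|\le20\epsilon$. This proves the theorem in (F).

#### Setting (P)

Write $\bar p$ for the mean entry of $p$, and put $\Pi p=p-\bar p\mathbf 1$. Here $J(p,S)=h\bar p\,e_1+S^\top\mathbf 1$.

**Lemma A.3.** Let $\epsilon>0$. Consider a family of models $w^\circ+(p,S)$, each $2\epsilon$-connected to $w^\circ$ and each with $\|p\|_\infty\le1/2$. Suppose that $|S'^\top\Pi p|\le\gamma\epsilon$ for any two members, equal or not. Then every member has $h\bar p^2\le(\gamma+26)\epsilon$, and every convex combination has loss at most $C(1+\gamma)\epsilon$.

*Proof.* Lemma A.2 gives $|h\bar p'e_1+S'^\top\mathbf 1|\le20\epsilon$. Since $S'^\top p=S'^\top\Pi p+\bar p\,S'^\top\mathbf 1$,
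$$|S'^\top p+h\bar p\bar p'e_1|\le(\gamma+10)\epsilon.$$
Take the two members equal and use $|S^\top p|\le16\epsilon$. This gives the bound on $h\bar p^2$. It follows that $|S'^\top p|\le(2\gamma+36)\epsilon$ for all pairs. By (9), $|\rho|\le(2\gamma+56)\epsilon$ on the convex hull.

The function $u\mapsto|u|-u_1$ is convex and nonnegative, and all output weights lie in $[1/2,3/2]$. So $G$ on the hull is at most three times its supremum over the family, hence at most $12\epsilon$. Lemma A.1(1) finishes the proof. ∎

Take the anchors $w^\circ+b/2$ for $b\in\{0\}\cup E_1\Pi P\cup E_2\Pi Q$. They lie in $\mathcal C_{1/4}$, because $\|b/2\|_\infty\le\sqrt\epsilon$. All these $b$ satisfy $Jb=0$, and $G=0$ on the hull of the anchors. Lemma 4.1(1) gives $|\langle\Pi p,\Pi s\rangle|\le3$ for $p\in P$ and $s\in Q$. So the loss on the hull is at most $3\epsilon/8$.

Let $w^\circ+(p,S)$ and $w^\circ+(p',S')$ be anchored models in $\mathcal C_{1/2}$. By Lemma A.2,
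$$|\langle\Pi p,s\rangle|\le96\sqrt\epsilon\quad(s\in Q),\qquad|S'^\top\Pi\tilde p|\le96\sqrt\epsilon\quad(\tilde p\in P).$$
Apply Lemma 4.1(2) with $\xi=\Pi p$ and $\zeta=\Pi S'\chi$, for each unit vector $\chi\in\mathbb R^l$. This gives $|S'^\top\Pi p|\le96^2\lambda\epsilon$. Lemma A.3 completes the proof. ∎

### A.6 Proof of Theorem 4.2

Each point in the hull of the anchors has $v=\mathbf 1$ and $u_j=t_je_1$, with $t_j\ge0$ and $\sum_jt_j=h$. It therefore has zero loss.

Let $w^\circ+z$ be anchored, with $z=(p,S)$. Since $B(z,a^i-w^\circ)=\frac h2(p_i-\bar p)e_1$, Lemma A.2 gives
$$\|\Pi p\|_\infty\le48\epsilon/h\le1/4.\tag{10}$$

Let $\alpha$ be the largest number in $(0,1]$ with $\alpha|\bar p|\le1/4$. The model $w^\circ+\alpha z$ is $2\epsilon$-connected to $w^\circ$, and its output weights lie in $[1/2,3/2]$. By Lemma A.1(1), its rows satisfy $\sum_j|u_j|\le2(h+2\epsilon)\le3h$. Hence
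$$\sum_j|\alpha S_j|\le4h.\tag{11}$$

By (10) and (11), Lemma A.3 applies to this single model with $\gamma=192$. It gives $h(\alpha\bar p)^2\le218\epsilon<h/16$, which forces $\alpha=1$.

Thus every anchored model has $\|p\|_\infty\le1/2$ and $\sum_j|S_j|\le4h$. By (10), any two anchored models satisfy $|S'^\top\Pi p|\le192\epsilon$. Applying Lemma A.3 to the whole family finishes the proof. ∎

## Appendix B. More Related Works

**Connectivity of several models.** Grinwald et al. [8] train a simplex of solutions directly in FL. Ito et al. [9] show that pairwise permutation alignment need not place several models in a common basin. Bürgin et al. [10] bound the deviation from linearity along a segment by breaking parameter symmetries. These works obtain connectivity from training, alignment or architecture, rather than from tests against anchors.

**Origins of the tools.** The determinant maximization in Lemma 3.3 is a regularized form of the Kiefer–Wolfowitz argument [11], which is closely related to John's ellipsoid. Passing to John's position is also a standard step in proving the inequality of [6]; see [12]. The use of Hadamard matrices to compare $\ell_1^m$ with $\ell_\infty^m$ is classical. The maximal-volume bases in Section A.5 go back to Auerbach and are also known as barycentric spanners [13].
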